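# Random Serial Dictatorship with Few Agent Types: Completeness and a Nearly Tight Exponent under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Random serial dictatorship (RSD) is the standard rule for assigning houses by lottery. Aziz and Mestre showed that, with $m$ houses and $T$ agent types, an RSD probability can be computed with $m^{2T+O(1)}$ arithmetic operations after reading the input. They asked for the parametrized complexity of the problem in $T$. We show that it is complete for the counting version of XNLP under FPT Turing reductions, and hence hard for every level of the W-hierarchy. Assuming the Strong Exponential Time Hypothesis (SETH), it has no $O(m^{2T-6-\varepsilon})$-time algorithm for any fixed $T\ge5$ and $\varepsilon>0$. Thus their exponent is optimal up to an additive constant. Deciding whether a probability is positive is W[1]-hard, but needs only $m^T$ matching computations. All lower bounds hold for complete strict preferences and equally many agents and houses.

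## 1. Introduction

In the assignment setting, agents rank houses and each agent can receive at most one. *Random serial dictatorship* (RSD) orders the agents uniformly at random and gives each in turn her favorite remaining house (Abdulkadiroğlu and Sönmez, 1998). The rule is easy to run, but the probabilities it induces are #P-complete to compute (Aziz et al., 2013; Saban and Sethuraman, 2015). Saban and Sethuraman also showed that it is NP-complete to decide whether a given probability is positive.

A natural hope is that the difficulty disappears when the population consists of a few *types* of agents with identical preferences. Aziz and Mestre (2014) confirmed this for voting, where the problem is fixed-parameter tractable in the number $T$ of types. For assignment with preference profile $R$ and $m$ houses, they gave a dynamic program that uses $O(|R|+T\,m^{2T+1})$ arithmetic operations. They left the parametrized complexity in $T$ open.

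Their table has two indices for each type: how far the type has moved down its list, and how many of its agents remain. Each index contributes a factor of about $m$. One may therefore ask whether $T$ must appear in the exponent at all and, if it must, whether both indices are needed. We answer both questions.

The closest lower bound that we know concerns a different problem. Flammini and Gilbert (2019) proved that optimally manipulating a given picking sequence is W[1]-hard in the number of agents. There the sequence is part of the input, so a reduction can decide who picks when. RSD averages over all sequences, and our main task is to regain that control.

**Parametrized vs. fine-grained complexity.** A problem with parameter $\kappa$ is *fixed-parameter tractable* (FPT) if it can be solved in time $f(\kappa)\cdot poly(|I|)$ for a computable function $f$. The class XNLP consists of the problems solvable by a nondeterministic machine in that time and in space $f(\kappa)\log|I|$ (Elberfeld et al., 2015; Bodlaender et al., 2021). Hardness for XNLP implies hardness for every level of the W-hierarchy (Bodlaender et al., 2021, Lemma 2.2). We write #XNLP for the class of functions that count the accepting computations of such machines.

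Hardness of this kind does not locate the exponent of a running time. For that we use SETH, which states that for each $\varepsilon>0$ there is a $k$ such that $k$-SAT on $v$ variables cannot be solved in time $O((2-\varepsilon)^v)$. The weaker Exponential Time Hypothesis (ETH) states that 3-SAT has no $2^{o(v)}$-time algorithm.

**Contributions.** We prove three results for the assignment setting.

1. Under SETH, for no fixed $T\ge5$ and $\varepsilon>0$ can an RSD probability be computed in time $O(m^{2T-6-\varepsilon})$ (Theorem 2 and Corollary 1).
2. With parameter $T$, the problem is #XNLP-complete under FPT Turing reductions (Theorem 3).
3. Positivity is W[1]-hard in $T$, but can be decided in time $m^T\cdot poly(|R|)$ (Theorem 4).

The first two results come from one simulation. Modulo a prime, almost all orders of the agents cancel, and the remaining ones execute a program of our choice. Nearly every type supplies that program with two independent registers, one for each index of the dynamic program.

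Counting orders modulo primes goes back to Brightwell and Winkler (1991) and was developed further by Dittmer and Pak (2018). Counter machines of a different kind were used for XNLP-hardness by Bodlaender et al. (2021).

## 2. Assignment Setting

An instance consists of $n$ agents, $m$ houses, and a profile $R$ that gives each agent a strict list of acceptable houses. Its size is $|R|=nm$. Agents with the same list have the same *type*. We write $RSD(R)(i)(h)$ for the fraction of the $n!$ orders in which agent $i$ receives house $h$. An instance is *square* if $n=m$ and every list contains every house.

An order of the agents induces a *word* over the types. Each letter $j$ takes the first remaining house on list $j$. The *content* of a word is the vector counting its letters. The *position* of type $j$ is the place on its list of the last house it took, or $0$ if it has taken none. The houses taken so far are exactly the union of the prefixes ending at these positions. The *state* reached by a word consists of its content and the vector of positions.

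**Example 1 (Cancellation of orders).** Consider two types with four agents each, whose lists begin as follows.

$$1:\ a_1,a_2,a_3,z,a_4,\dots\qquad\qquad 2:\ b_1,b_2,b_3,z,b_4,\dots$$

Type 1 gets $z$ in $35$ words. Grouping them by the content of their first four letters gives
$$35=1\cdot1+4\cdot3+6\cdot3+4\cdot1.$$
The first factors are the binomial coefficients $\binom4c$. Modulo $2$, only the word $11112222$ contributes.

We first show that one additional type lets us impose a timetable on the other types. A *timed instance* consists of:

- lists $\Lambda_1,\dots,\Lambda_k$ that together contain $K\ge1$ distinct houses;
- $M$ *phases*, with lengths $\mu_1,\dots,\mu_M$ summing to $K$;
- *limits* $0\le\lambda_{j,1}\le\dots\le\lambda_{j,M}\le|\Lambda_j|$ for each list $j$;
- *quotas* $d_1,\dots,d_k$ summing to $K$.

A word is cut into consecutive phases of the prescribed lengths. It is *legal* if each letter $j$ in phase $\ell$ finds a remaining house among the first $\lambda_{j,\ell}$ entries of $\Lambda_j$. The *value* of the timed instance is the number of legal words with content $(d_1,\dots,d_k)$.

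**Lemma 1.** *Given a timed instance and a prime $p$, one can construct a square instance with at most $k+1$ types and $m\le(M+1)pK$ houses, together with an agent $i$ and a house $h$, such that $RSD(R)(i)(h)$ determines the value modulo $p$.*

*Proof.* Let $Q$ be the power of $p$ with $K<Q\le pK$. Append to $\Lambda_1$ those of the $K$ houses that it lacks. Add a phase $M+1$ of length $\mu_{M+1}=0$, in which the limit of each list is its full length. These changes do not affect the value. Put
$$G_\ell=\sum_{r\le\ell}(Q-\mu_r),\qquad G=G_{M+1}-1.$$

Introduce *clock houses* $g_1,\dots,g_G$ and a house $h$. For $\ell\le M$, call $g_{G_\ell}$ the $\ell$-th *gate*. The preferences are as follows.

- Type $0$ ranks $g_1,\dots,g_G$, then $h$, and then the other houses.
- Type $j\ge1$ begins with $\Lambda_j$, with the $\ell$-th gate inserted directly after the first $\lambda_{j,\ell}$ entries of $\Lambda_j$. Gates at the same place appear in increasing order.
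- Type $1$ continues with the other clock houses and ranks $h$ last. Each type $j\ge2$ continues with $h$ and then the other houses.

There are $G$ agents of type $0$, $d_j$ agents of each type $j\ge1$, and one further agent $i$ of type $1$. Hence $n=m=G+K+1=(M+1)Q$.

Agent $i$ gets $h$ exactly when she is last and nobody before her takes $h$. Call a word with content $(G,d_1,\dots,d_k)$ *good* if none of its letters takes $h$. The number of good words is
$$\frac{m!}{G!\,d_1!\cdots d_k!}\;RSD(R)(i)(h).\tag{1}$$

Consider any word with this content. Its zeros numbered $G_1,\dots,G_M$ cut its nonzero letters into $M+1$ pieces, of lengths $\nu_1,\dots,\nu_{M+1}$, say. We claim that the word is good exactly when its nonzero letters form a legal word for the phase lengths $\nu_\ell$.

In a good word, the $G$ agents of type $0$ must take all $G$ clock houses, and they do so in order. Thus no other type takes a clock house. The $\ell$-th gate is available throughout piece $\ell$, so all picks in that piece respect the limits of phase $\ell$. In the last piece, type $j$ picks from $\Lambda_j$ because it takes neither $h$ nor a clock house.

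Conversely, suppose that the nonzero letters form a legal word. During piece $\ell$, the earlier gates are gone and the other gates lie beyond the limits. By induction, every nonzero letter takes the same house as in the timed instance, and every zero takes a clock house. This proves the claim.

Piece $\ell$ can be interleaved freely with $Q-\mu_\ell-1$ zeros. Since $(1-z)^Q\equiv1-z^Q\pmod p$ and $\nu_\ell<Q$, the number of interleavings is
$$\binom{\nu_\ell+Q-\mu_\ell-1}{\nu_\ell}=[z^{\nu_\ell}](1-z)^{\mu_\ell-Q}\equiv(-1)^{\nu_\ell}\binom{\mu_\ell}{\nu_\ell}\pmod p .$$
This vanishes if $\nu_\ell>\mu_\ell$. Both sequences of lengths sum to $K$, so only $\nu=\mu$ contributes. Therefore (1) is congruent to $(-1)^K$ times the value. ∎

## 3. Counter Programs

A *counter program* has $k\ge2$ counters. Counter $j$ holds two integers $x_j$ and $y_j$, both initially zero. The program is a nonempty sequence of instructions of three kinds, where $u$ is a positive integer.

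- $\mathrm{race}(j,j',u)$, with $j\ne j'$: choose one of $x_j,x_{j'}$ and add $u$ to it.
- $\mathrm{step}(u)$: choose a word in $\{1,\dots,k\}^u$ and add its content to both $x$ and $y$.
- $\mathrm{test}(j,Z)$: abort unless $x_j$ belongs to the explicitly listed set $Z$.

A *run* is a sequence of choices. It is *accepting* if it does not abort and ends at prescribed targets $x^*,y^*$. The *length* $L$ is the number of instructions plus the total size of the sets $Z$. The *volume* $V$ is one plus the sum of all amounts $u$.

All counter values lie in $[0,V)$, so we may assume that $Z\subseteq[0,V)$. We also assume that the targets are nonnegative, that $\sum_jx_j^*=V-1$, and that $\sum_jy^*_j$ is the sum of the step amounts. Otherwise there is trivially no accepting run.

**Theorem 1.** *Given a counter program and a prime $p$, one can construct a square instance with at most $k+1$ types and $m\le4p^4L^2V$ houses, together with an agent $i$ and a house $h$, such that $RSD(R)(i)(h)$ determines the number of accepting runs modulo $p$. Construction and decoding take $O(km^3)$ time.*

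*Proof.* We build a timed instance with one list per counter and apply Lemma 1. Let $q$ be the power of $p$ with $2V\le q<2pV$.

*Construction.* Each instruction appends *blocks* of $q$ new houses to some lists and creates some phases. Let $b_j$ be the number of blocks given to list $j$ up to and including the current instruction. Unless stated otherwise, a house is *private*, meaning that it is on one list only, and the limit of list $j$ is $qb_j+V$.

- For $\mathrm{race}(j,j',u)$, give one block to each of $j$ and $j'$. The last $u$ houses of these two blocks are the same. Create two phases of length $q$.
- For $\mathrm{step}(u)$, create one phase of length $u$ and no blocks.
- For $\mathrm{test}(j,Z)$, put $s=p(|Z|+1)$. Give one block to $j$ and $s-1$ blocks to some other list $j'$. Create $s$ phases of length $q$. In the $\ell$-th of them, the limit of $j$ is $qb_j+\theta_\ell$. Here $\theta_1\le\dots\le\theta_s$ consists of $p$ copies of $V$ and, for each $z\in Z$, one copy of $z$ and $p-1$ copies of $z-1$.

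After the last instruction, append $V$ private houses to every list. The limits are nondecreasing because $q\ge V+1$.

*Invariant.* Between instructions, say that a state *encodes* $(x,y)$ if every type $j$ has position $qb_j+x_j$ and has picked $qb_j+y_j$ times. We claim the following for every state after any number of instructions: the number of legal words reaching the state is congruent modulo $p$ to the number of unaborted partial runs whose counter values it encodes.

The claim holds initially. The continuations of a word depend only on its state, so it suffices to analyze one instruction, starting from a state that encodes the values $(x,y)$ of a partial run. In such a state, all blocks of earlier instructions are exhausted. Blocks of later instructions are within the limits only in their first $V$ places, and these are private. Thus the only remaining shared houses within the limits belong to the current instruction.

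Call a phase of length $q$ *quiet*, from a given state, if the legality of a word and the state it reaches depend only on its content. This holds in particular if all remaining houses within the limits are private. Since
$$(z_1+\dots+z_k)^q\equiv z_1^q+\dots+z_k^q\pmod p,$$
only the constant words $j^q$ contribute in a quiet phase. A list that receives no block has at most $V<q$ remaining houses within its limit, so its constant word is illegal.

*Race.* Type $j$ must take $q-u-x_j$ private houses before reaching the shared ones. As $x_j+u<V$, this number exceeds $q/2$. The same holds for $j'$. So in the first phase at most one type reaches the shared houses, and every position advances by the corresponding number of letters. The phase is therefore quiet, and its legal constant words are $j^q$ and $(j')^q$.

After $j^q$, type $j$ has position $qb_j+x_j$ and the shared houses are gone. The second phase is then quiet, and $(j')^q$ is its only legal constant word. Type $j'$ skips the $u$ shared houses and ends at position $qb_{j'}+x_{j'}+u$. Each of the two types has picked $q$ more times, so the new state encodes the addition of $u$ to $x_{j'}$. Symmetrically, starting with $(j')^q$ adds $u$ to $x_j$.

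*Step.* All remaining houses within the limits are private, and $x_j+u<V$ for every $j$. Every word of length $u$ is therefore legal, and it adds its content to both $x$ and $y$.

*Test.* All $s$ phases are quiet. Type $j$ can fill at most one of them, type $j'$ at most $s-1$, and the other types none. So exactly one phase is $j^q$ and the others are $(j')^q$. The resulting state encodes the unchanged pair $(x,y)$. Type $j$ can fill the $\ell$-th phase exactly when $x_j\le\theta_\ell$. Writing $[\cdot]$ for the indicator of a condition, the number of possibilities is
$$p+\sum_{z\in Z}\Big([x_j\le z]+(p-1)[x_j\le z-1]\Big)\equiv[x_j\in Z]\pmod p .$$
This proves the invariant.

*Targets and size.* With the final values of $b_j$, cut list $j$ after place $qb_j+x_j^*$, cap its limits at that place, and set $d_j=qb_j+y_j^*$. The words that remain legal are those whose final positions do not pass the cuts. Every unaborted run ends with $\sum_jx_j=V-1$, so $x\le x^*$ forces $x=x^*$. Hence the number of legal words with content $d$ is congruent to the number of accepting runs.

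The number of distinct houses is $q\sum_jb_j+V-1$ minus the sum of the race amounts. This equals $q\sum_jb_j$ plus the sum of the step amounts, which is both the total length of the phases and $\sum_jd_j$. We have therefore built a timed instance.

It has $M\le pL$ phases and $K\le Mq\le2p^2LV$ houses. Lemma 1 gives $m\le4p^4L^2V$. Writing down the profile and evaluating (1) fit within the stated time. ∎

We use three abbreviations when writing programs.

- A *shift* adds a fixed integer to some $x_j$. Shifts can be eliminated by translating the later test sets and the target. With shifts, values may be negative.
- $\mathrm{move}(j\to j',u)$ is $\mathrm{race}(j,j',u)$ followed by a shift of $x_j$ by $-u$. It either does nothing or transfers $u$ from $x_j$ to $x_{j'}$.
- Suppose that $0\le x_j<U$, where $U$ is a power of two. Then $\mathrm{pour}(j\to j')$ consists of moves from $j$ to $j'$ with amounts $1,2,4,\dots,U/2$, followed by $\mathrm{test}(j,\{0\})$. Exactly one sequence of choices survives, and it transfers all of $x_j$ to $x_{j'}$.

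None of these changes $y$.

## 4. Exact Probabilities

In Subset Sum we are given $r$ positive integers, called items, and a target $t$. The question is whether some set of items sums to $t$. Abboud et al. (2022) proved that, under SETH, for every $\varepsilon>0$ there is a $\delta>0$ such that Subset Sum cannot be solved in time $O(t^{1-\varepsilon}2^{\delta r})$.

We store the digits of a partial sum in the values $x_j$ and $y_j$. A program cannot test $y_j$, but it can make controlled additions to it, and this is enough.

**Theorem 2.** *Fix $T\ge5$ and $\varepsilon>0$. Suppose that $RSD(R)(i)(h)$ can be computed in time $O(m^{2T-6-\varepsilon})$ on square instances with at most $T$ types. Then Subset Sum can be solved in time $t^{1-\varepsilon'}poly(r)$ for some $\varepsilon'>0$.*

*Proof.* Put $k=T-1$ and $\Delta=2T-6=2k-4$. Discard items larger than $t$, and let $B$ be the least integer with $B^\Delta>t$. Write each item as a vector of $\Delta$ digits in base $B$.

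We use the standard device of guessing the carries (see, e.g., Abboud et al., 2014). A set of items sums to $t$ exactly when its digit vectors sum to a vector $\tau$ with $\sum_{\ell=0}^{\Delta-1}\tau_\ell B^\ell=t$. Such a vector is determined by its $\Delta-1$ carries, each in $\{0,\dots,r-1\}$. There are thus at most $r^{\Delta-1}$ candidates. For each candidate $\tau$, we build a program whose accepting runs correspond bijectively to the sets of items with vector sum $\tau$.

The counters are a *control* $C$, a *dump* $D$, a *spare* $E$, and $k-3$ *storage* counters. Label the $\Delta=(k-3)+(k-1)$ digits of an item as $u_j$, one for each storage counter $j$, and $a_j$, one for each counter $j\ne C$. Choosing the item will add $u_j$ to $x_j$ and $a_j$ to $y_j$.

Begin by shifting $x_D$ to $S=r\Delta B$. All pours use the least power of two $U>S$. Between items we will have $x_C=x_E=0$, and $x_D$ will be $S$ minus the sum of the storage values. Each item is processed in four stages.

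*Stage 1: choosing.* Put $c=B+\sum_ju_j$ and execute $\mathrm{move}(D\to C,c)$. Let $\beta=1$ if the transfer takes place, which means that the item is chosen, and let $\beta=0$ otherwise. Now $x_C=\beta c$.

*Stage 2: adding to $x$.* For each storage counter $j$ with $u_j>0$, execute
$$\mathrm{move}(C\to j,u_j);\qquad\mathrm{test}(C,\{0,c-u_j\}),$$
and replace the constant $c$ by $c-u_j$. The test forbids the transfer when $\beta=0$ and forces it when $\beta=1$. At the end of this stage, $x_C=\beta B$, and all other values lie in $[0,S]$.

*Stage 3: adding to $y$.* For each $j\ne C$ with $a=a_j>0$, execute the following lines, omitting the pours if $j=E$.

1. $\mathrm{pour}(j\to E)$.
2. $\mathrm{step}(a)$; $\mathrm{test}(C,\{a,B\})$.
3. $\mathrm{move}(j\to C,a)$; $\mathrm{test}(j,\{0\})$; $\mathrm{test}(C,\{a,B+a\})$.
4. Shift $x_C$ by $-a$; $\mathrm{pour}(E\to j)$.

Before line 2 we have $x_j=0$, $x_C=\beta B$, and $0<a<B$.

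If $\beta=0$, then $x_C\le a<B$ after the step. The test in line 2 thus forces every letter of the chosen word to be $C$. The test on $j$ then forbids the transfer in line 3.

If $\beta=1$, the test in line 2 forces the word to contain no $C$, so $x_C=B$. The last test in line 3 then forces the transfer. The test on $j$ shows that $x_j$ was $a$ before the transfer, so every letter was $j$.

In either case exactly one sequence of choices survives. It restores $x$, adds $\beta a$ to $y_j$, and adds $(1-\beta)a$ to $y_C$.

*Stage 4: resetting.* Execute $\mathrm{move}(C\to D,B)$ and $\mathrm{test}(C,\{0\})$. Again exactly one choice survives.

The unaborted runs now correspond bijectively to the sets of items. Take the targets for the storage values and for the $y_j$ with $j\ne C$ from $\tau$. Set $x_C^*=x_E^*=0$. The targets for $x_D$ and $y_C$ are determined by the fixed totals of $x$ and $y$. This gives the required program.

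For fixed $T$, the program has length $O(r\log U)$ and volume $O(rU)=O(r^2B)$. It has at most $2^r$ accepting runs. Their number is therefore zero exactly when it vanishes modulo each of the first $r+1$ primes, all of which are bounded by a polynomial in $r$.

By Theorem 1, it suffices to compute $poly(r)$ RSD probabilities on square instances with at most $T$ types and
$$m\le B\cdot poly(r,\log t)=t^{1/\Delta}\cdot poly(r,\log t).$$
Each instance costs $O(m^{\Delta-\varepsilon}+m^3)$ time. Since $\Delta\ge4$, the total time is $t^{1-\min(\varepsilon,1)/\Delta}\,poly(r,\log t)$. ∎

**Corollary 1.** *Assume SETH. For no fixed $T\ge5$ and $\varepsilon>0$ can $RSD(R)(i)(h)$ be computed in time $O(m^{2T-6-\varepsilon})$, even on square instances with at most $T$ types.*

*Proof.* Combine Theorem 2 with the result of Abboud et al. (2022), noting that $poly(r)=O(2^{\delta r})$ for every $\delta>0$. ∎

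On square instances, the dynamic program of Aziz and Mestre works with integers of $O(m\log m)$ bits. Its bit complexity is thus $m^{2T+O(1)}$, which Corollary 1 matches up to an additive constant in the exponent. We next identify the parametrized complexity class of the problem.

**Theorem 3.** *With parameter $T$, computing $n!\cdot RSD(R)(i)(h)$ is #XNLP-complete under FPT Turing reductions. Hardness holds on square instances.*

*Proof.* For membership, a machine guesses the order one agent at a time. It stores the $T$ positions, the number of remaining agents of each type other than $i$, and whether $i$ has moved. At each turn it chooses either $i$, if she has not moved, or a type together with an index among that type's remaining agents. Types can be recognized by comparing lists. A house is unavailable exactly when it lies in one of the $T$ stored prefixes. So the machine uses polynomial time and $O(T\log|R|)$ space, and it has one accepting computation for each order in which $i$ gets $h$.

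For hardness, fix a machine defining a function in #XNLP and an input $I$. Let $t$ be the time bound. We may assume that there is one binary work tape, initially all zero, and that it consists of $\kappa'$ segments of $s=\lceil\log_2|I|\rceil$ cells. Here $\kappa'$ is bounded by a computable function of the parameter.

A *control configuration* consists of the machine state and the head positions. Number these configurations within $[0,A)$, where $A$ is the least sufficient power of two and the initial configuration has number $0$. We may assume that all accepting computations erase the tape and end in the same control configuration $\alpha$.

The program has counters $C$, $D$, and $1,\dots,\kappa'$. Counter $C$ holds the control configuration, and counter $j$ holds $A$ times the binary number in segment $j$. Put $U=A2^s$. An *update of segment $j$* has three stages.

*Stage 1.* Execute $\mathrm{pour}(j\to C)$. Now $x_C\in[0,U)$ encodes both the control configuration and segment $j$.

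*Stage 2.* Form a list of pairs $(a_e,b_e)\in[0,U)^2$, for $e=1,\dots,r$, as follows. If the code $a$ describes a nonhalting configuration whose work head is in segment $j$, include one pair $(a,b)$ for each available transition, where $b$ is the resulting code. For every other $a$, include $(a,a)$.

Let $F_e=\{2fU+b_f:1\le f\le e\}$. For $e=1,\dots,r$, execute
$$\mathrm{move}(D\to C,\ 2eU+b_e-a_e);\qquad\mathrm{test}(C,\ [0,U)\cup F_e).$$
Then execute $\mathrm{test}(C,F_r)$.

Suppose that the $e$-th transfer is made from a value $z\in[0,U)$. The result exceeds $(2e-1)U$, so it passes the test only if it equals $2eU+b_e$. This happens exactly when $z=a_e$. A transfer made from a value in $F_{e-1}$ gives a result above $(2e+1)U$, which fails the test. Hence exactly one transfer is made, and it selects a pair whose first entry is the current code.

*Stage 3.* Execute $\mathrm{move}(C\to D,2U\cdot2^\ell)$ for all $\ell\ge0$ with $2^\ell\le r$, followed by $\mathrm{test}(C,[0,U))$. This leaves $x_C=b_e$ in exactly one way. Then execute $\mathrm{move}(C\to j,A2^\ell)$ for $0\le\ell<s$, followed by $\mathrm{test}(C,[0,A))$. This separates the segment from the control configuration, again in exactly one way.

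The program performs $t$ sweeps, each of which updates segments $1,\dots,\kappa'$ in turn. Every sweep makes at least one transition until the machine halts. Set $x_C^*=\alpha$, $x_D^*=-\alpha$, and all other targets to zero. Accepting runs then correspond bijectively to accepting computations.

The length and volume of the program are polynomial in $t$, $\kappa'$ and $|I|$. There are at most $2^{O(t)}$ accepting computations, so their number is determined by its residues modulo the first $O(t)$ primes. Theorem 1 obtains each residue from one square instance with at most $\kappa'+3$ types, and Chinese remaindering recovers the number. ∎

**Corollary 2.** *If $RSD(R)(i)(h)$ can be computed in FPT time with parameter $T$, then $\mathrm{XNLP}\subseteq\mathrm{FPT}$, and every level of the W-hierarchy equals FPT.*

*Proof.* The number of accepting computations determines whether one exists. ∎

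## 5. Positive Probabilities

The preceding reductions rely on cancellation, so they say nothing about multiplicative approximation. For that question we study whether a probability is positive. Here the second index of the dynamic program can be replaced by a matching computation. The argument adapts the familiar correspondence between Pareto optimal matchings and serial dictatorships (Abdulkadiroğlu and Sönmez, 1998).

**Lemma 2.** *Suppose that $h$ is acceptable to $i$. Then $RSD(R)(i)(h)>0$ if and only if there are prefixes $P_1,\dots,P_T$ of the lists, none containing $h$, such that:*

1. *their union $X$ contains every house that $i$ prefers to $h$; and*
2. *the houses of $X$ can be matched to distinct agents other than $i$, with each matched agent of type $j$ receiving a house in $P_j$.*

*Proof.* If some order gives $h$ to $i$, take the prefixes ending at the positions just before her turn, and the matching formed up to that point.

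Conversely, choose a matching as in condition 2 that minimizes the sum of the ranks of the assigned houses. Let each matched agent point to the holders of the houses she prefers to her own. All these houses lie in her prefix and are therefore matched. Trading along a cycle would preserve condition 2 and reduce the sum of ranks, so there is no cycle.

Order the matched agents so that each follows everyone she points to. Serial dictatorship then reproduces the matching. If $i$ comes next, she takes $h$. ∎

The reduction below represents a vertex by two complementary coordinates. This device also appears in lower bounds for geometric discrepancy (Giannopoulos et al., 2012).

**Theorem 4.** *Whether $RSD(R)(i)(h)>0$ can be decided in time $m^T\cdot poly(|R|)$, where the polynomial does not depend on $T$. Even on square instances, the problem is W[1]-hard in $T$ and, under ETH, has no $f(T)\,m^{o(T)}$-time algorithm for any computable $f$.*

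*Proof.* Each list has at most $m$ prefixes that avoid $h$. For every choice of prefixes, the conditions of Lemma 2 can be checked with one bipartite matching computation.

For hardness we reduce from Multicolored Clique. Its input is a graph with $\kappa$ vertex classes, each identified with $\{0,\dots,\nu\}$ for some $\nu\ge1$. The question is whether there is a clique with one vertex in each class. This problem is W[1]-hard and, under ETH, has no $f(\kappa)\,\nu^{o(\kappa)}$-time algorithm (Cygan et al., 2015).

For each class $a$, introduce integer variables $\ell_a^+,\ell_a^-\ge0$ and the clauses
$$\ell_a^+\ge z\ \ \vee\ \ \ell_a^-\ge\nu+1-z\qquad(z=1,\dots,\nu).$$
Together they say that $\ell_a^++\ell_a^-\ge\nu$. For each nonadjacent pair of vertices, $z$ in class $a$ and $z'$ in a different class $b$, add the clause
$$\ell_a^+>z\ \ \vee\ \ \ell_a^->\nu-z\ \ \vee\ \ \ell_b^+>z'\ \ \vee\ \ \ell_b^->\nu-z'.$$

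If the variables sum to at most $\kappa\nu$, the first family forces $\ell_a^++\ell_a^-=\nu$ for all $a$. The second family then says that the vertices $\ell_a^+$ form a clique. So a clique exists exactly when all clauses can be satisfied with total at most $\kappa\nu$.

Let $\gamma$ be the number of clauses, and put $d=\gamma+\kappa\nu$. Create a house $h$, one house for each clause, $(2\kappa-1)d$ *common* houses, and $\nu+1$ *toll* houses for each variable. The agents are as follows, with all lists completed arbitrarily.

- Each variable has a type with $d$ agents. Its list begins with the common houses and continues with its own tolls. Directly after its $z$-th toll come the houses of the clauses containing the condition that this variable is at least $z$. House $h$ comes after all of these.
- Agent $i$ ranks the clause houses first, followed by $h$.
- A further $\kappa\nu+2\kappa$ agents of a single type rank $h$ first.

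The instance is square, has polynomial size, and has at most $2\kappa+2$ types.

Suppose that $i$ gets $h$. Only agents of the variable types precede her, and each takes a house that she ranks above $h$. They take all clause houses, and hence all common houses. There are $2\kappa d$ such agents, so they take at most $d-\gamma=\kappa\nu$ tolls. Set each variable to the number of its tolls taken. Every clause is satisfied by the variable whose type took its house, so a clique exists.

Conversely, take the variable values given by a clique. For a variable with value $\ell$, choose the prefix ending just before its toll number $\ell+1$. Choose empty prefixes for the other types. The union consists of the common houses, all $\gamma$ clause houses, and $\kappa\nu$ tolls.

Assign each of the $d$ noncommon houses in the union to a type whose prefix contains it. No type receives more than $d$ houses. The remaining $(2\kappa-1)d$ agents of the variable types receive the common houses. Lemma 2 now gives $RSD(R)(i)(h)>0$. ∎

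**Corollary 3.** *Unless $\mathrm{FPT}=\mathrm{W}[1]$, no deterministic FPT algorithm with parameter $T$ approximates $RSD(R)(i)(h)$ within any finite multiplicative factor.*

*Proof.* Such an approximation distinguishes zero from a positive probability. ∎

## 6. Conclusions

| Problem | Upper bound | Lower bound | Reference |
|---|---|---|---|
| Exact probability, fixed $T\ge5$ | $m^{2T+O(1)}$ | no $O(m^{2T-6-\varepsilon})$ under SETH | Aziz and Mestre (2014); Cor. 1 |
| Exact probability, parameter $T$ | in #XNLP | #XNLP-hard under FPT Turing reductions | Thm. 3 |
| Positive probability | $m^{T+O(1)}$ | W[1]-hard; no $f(T)\,m^{o(T)}$ under ETH | Thm. 4 |
| Multiplicative approximation | $m^{2T+O(1)}$ | not FPT unless FPT = W[1] | Cor. 3 |

*Table 1: Complexity of RSD on square assignment instances with $T$ agent types.*

We settled the parametrized complexity of RSD in the number of agent types. Under SETH, the known dynamic program has the optimal exponent up to an additive constant. Under the same assumption, and for all sufficiently large $T$, computing a probability is strictly harder than deciding whether it is positive.

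The additive constant remains undetermined, as do the optimal exponents for positivity and for multiplicative approximation. It would also be interesting to know whether a restriction such as single-peakedness makes the problem fixed-parameter tractable in $T$.
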